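\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Fact}[Thm]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hc}{\hat{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title{The Feedback Formula for Optimal Consumption with Power Utility and Random Income}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

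\begin{abstract}
We extend Nutz's feedback formula for optimal consumption to an agent with power utility who receives a nonnegative random income and cannot borrow against it. The horizon and the value of the problem are finite, the market is a general semimartingale, and the constraints on the portfolio proportions are arbitrary. At almost every time at which its wealth is positive, any optimal strategy consumes a fraction of wealth which is nonincreasing in wealth and at least as large as without income. For convex constraints, a positive opportunity process and an income of finite marginal value, we find the asymptote of the consumption function and two-sided bounds for its level and slope. These bounds are optimal, already in unconstrained arbitrage-free markets with four states.
\end{abstract}

\section{Introduction}

We study an agent with utility $D_tx^p/p$, where $p\in(-\infty,0)\cup(0,1)$, who invests in a semimartingale market and consumes over a finite horizon. If there is no income, the value function at time $t$ is $L_tx^p/p$, where $L$ is the \emph{opportunity process}. Nutz~\cite[Theorem~5.1]{Nutz10} proved that the optimal consumption $\hc$ and wealth $\hX$ then satisfy
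\begin{equation}\label{eq:Nutz}
  \hc_t=\kappa_t\hX_t,\qquad \kappa_t:=(D_t/L_t)^\beta,\qquad \beta:=\frac1{1-p}.
\end{equation}
In~\cite[Theorem~3.2, Remark~3.6]{Nutz12} he extended this to arbitrary portfolio constraints, assuming that an optimal strategy exists. Both results rest on homogeneity in wealth, and random endowments are explicitly excluded in~\cite[Section~2]{Nutz10}.

Here the agent also receives a nonnegative income, which need not be bounded or hedgeable, and must keep financial wealth nonnegative. Assuming that the value of the problem is finite, we obtain three results.

First, for arbitrary constraints, every optimal strategy satisfies
\[
  \hc_t=C_t(\hX_t),\qquad C_t(x)=\big(D_t/\ell_t(x)\big)^\beta x
\]
on $\{\hX_t>0\}$, for almost every $t$. The random function $\ell_t$ is nondecreasing and bounded by $L_t$ (Proposition~\ref{pr:ell}, Theorem~\ref{th:feedback}). Thus the propensity to consume is nonincreasing in wealth and never below $\kappa_t$. Without income, $\ell_t\equiv L_t$ and we recover~\eqref{eq:Nutz}.

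Second, suppose that the constraints are convex, that $L_t>0$, and that the marginal value $h_t$ of the future income is finite. Then (Theorem~\ref{th:convex})
\begin{equation}\label{eq:introLevel}
  C_t(x)=\kappa_t\big(x+\eta_t(x)\big),\qquad 0\le\eta_t(x)\le h_t,\qquad \lim_{x\to\infty}\eta_t(x)=h_t .
\end{equation}
Moreover, $C_t$ is locally Lipschitz on $(0,\infty)$ and
\begin{equation}\label{eq:introSlope}
  \frac{C_t(x)}{x+B(\eta_t(x),h_t)}\le C_t'(x)\le\frac{C_t(x)}{x},\qquad
  B(\eta,h):=\begin{cases}\eta,&p<0,\\ \eta^{1-p}h^p,&0<p<1.\end{cases}
\end{equation}

Third, given $\kappa_0$, $h_0$ and $x$, these inequalities describe exactly the closure of the set of possible pairs $(C_0(x),C_0'(x))$ (Theorem~\ref{th:sharp}). In particular, $\kappa_t$ is a lower bound for the marginal propensity to consume in all these models if and only if $p<0$.

Properties of this kind are known in more special settings. In discrete time with a single exogenous return, the consumption function is concave; see Carroll and Kimball~\cite{CK96}, Ma, Stachurski and Toda~\cite{MST20} and, for recent developments, Toda~\cite{Toda26}. Its asymptotic slope was found by Ma and Toda~\cite{MT21}, and two-sided affine bounds are used by Carroll, Tokuoka and Wu~\cite{CTW12}. Muraviev~\cite{Mur11} obtains concavity with portfolio choice in certain discrete-time markets. Duffie et al.~\cite{DFSZ97}, Koo~\cite{Koo98} and Wang, Wang and Yang~\cite{WWY16} analyze Markovian models in continuous time, including their behavior for large wealth, through the Hamilton--Jacobi--Bellman equation. For semimartingale markets and superreplicable income, Mostovyi and S\^irbu~\cite{MS20} establish existence and duality. We do not address existence: the properties of $C_t$ hold whether or not an optimal strategy exists. Nor do we use concavity of $C_t$, which can fail in our setting (Corollary~\ref{co:mpc}).

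Section~\ref{se:problem} sets up the problem and Section~\ref{se:ell} constructs the function $\ell_t$. The feedback formula is proved in Section~\ref{se:feedback}. Section~\ref{se:convex} contains the bounds for convex constraints, Section~\ref{se:sharp} shows their optimality, and Section~\ref{se:appl} draws some consequences. An appendix records what we need from dynamic programming. Our notation for stochastic calculus is that of~\cite{JS03}.

\section{The Optimization Problem}\label{se:problem}

\paragraph{Financial Market and Income.}
Let $T\in(0,\infty)$ and let $(\Omega,\cF,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\cF_0$ trivial. We write $E_t:=E[\,\cdot\,|\cF_t]$ and $\mu^\circ:=dt+\delta_{\{T\}}$. The returns of $d$ risky assets form a c\`adl\`ag semimartingale $R$ with $R_0=0$, their prices are $\cE(R)$, and the interest rate is zero. No absence of arbitrage is assumed. The \emph{income} is an optional process $e$ with values in $[0,\infty)$ and $\int_0^Te_s\,ds<\infty$. It is a rate before $T$, while $e_T$ is a lump sum.

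\paragraph{Trading Strategies and Consumption.}
The constraints are sets $\sK_t(\omega)\subseteq[0,\infty)\times\R^d$ which contain $(1,0)$ and are stable under multiplication by nonnegative scalars. They restrict the pair formed by the wealth and the amounts invested. A constraint $\sC\ni0$ on the portfolio proportions, as in~\cite{Nutz10,Nutz12}, corresponds to $\sK=\{(x,xy):x\ge0,\,y\in\sC\}$, which is convex if $\sC$ is. The unconstrained case is $\sK=[0,\infty)\times\R^d$.

Let $t<T$ and let $\xi\ge0$ be a finite $\cF_t$-measurable random variable. A strategy consists of a predictable $R$-integrable process $H$ and an optional process $c$ with values in $[0,\infty)$ and $\int_t^Tc_r\,dr<\infty$. Its wealth is
\[
  X_s=\xi+\int_t^sH_r\,dR_r+\int_t^s(e_r-c_r)\,dr,\qquad t\le s\le T.
\]
We write $(H,c)\in\cA_t(\xi)$, or simply $c\in\cA_t(\xi)$, if
\[
  X\ge0,\qquad (X_-,H)\in\sK\ \text{ on }(t,T],\qquad c_T=X_T+e_T .
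\]
The corresponding set for zero income is denoted by $\cA_t^0(\xi)$.

\paragraph{Preferences.}
Fix $p\in(-\infty,0)\cup(0,1)$ and put $u(x):=x^p/p$, with $u(0)=-\infty$ if $p<0$. Let $D>0$ be c\`adl\`ag and adapted with $E[\int_0^TD\,d\mu^\circ]<\infty$, and let $U_t:=D_tu$. We define
\[
  J_t(c):=E_t\Big[\int_t^TU_s(c_s)\,\mu^\circ(ds)\Big],\qquad V_t(\xi):=\esssup_{c\in\cA_t(\xi)}J_t(c).
\]
Our \textbf{standing assumption}, which is automatic for $p<0$, is
\begin{equation}\label{eq:finite}
  V_0(1)<\infty .
\end{equation}
Given $x_0>0$, a strategy in $\cA_0(x_0)$ is \emph{optimal} if it attains $V_0(x_0)$.

The opportunity process is $L_t:=p\,\esssup_{c\in\cA^0_t(1)}J_t(c)$, with $L_T:=D_T$. By scaling, the value of the problem without income is $L_tu(\xi)$ for $\xi>0$. We define $\kappa$ and $\beta$ by~\eqref{eq:Nutz}, with $1/0:=\infty$. The agent can consume the income as it arrives, and can spend the capital at a constant rate without trading. Hence
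\begin{equation}\label{eq:lower}
  V_t(x)\ \ge\ L_tu(x)\ \ge\ u\Big(\frac{x}{1+T-t}\Big)E_t\Big[\int_t^TD\,d\mu^\circ\Big]>-\infty,\qquad x>0.
\end{equation}

\section{The Opportunity Function}\label{se:ell}

With income, the value function is no longer a multiple of $u$. Our substitute for homogeneity is that the part of a strategy which is financed by the initial capital can be isolated and rescaled, without changing the portfolio proportions.

\begin{Lemma}\label{le:split}
Let $s<T$ and let $(H,c)\in\cA_s(\xi)$ have wealth $X$. There exists $n\in\cA_s^0(\xi)$, with wealth $N$, such that:
\begin{enumerate}
\item[(i)] $0\le n\le c$ and $0\le N\le X$, and $N_t>0$ on $\{\inf_{[s,t]}X>0\}$ for $t\in[s,T]$.
\item[(ii)] Let $t\in[s,T)$ and $\phi=\phi_t+\int_t^\cdot\rho_r\,dr$, where $\phi_t$ is $\cF_t$-measurable and $\rho$ is bounded and optional. If $\phi>-1$ and
\[
  c':=c+\phi n-\rho N1_{[t,T)}\ge0\quad\text{on }[t,T],
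\]
then $c'\in\cA_t(X_t+\phi_tN_t)$, with wealth $X+\phi N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\sigma_k:=\inf\{r\ge s:X_r\le1/k\}\wedge T$ and consider the predictable set $I:=\bigcup_k(s,\sigma_k]$. The process $\widetilde X:=\xi+\int_s^\cdot1_I\,dX$ is the limit of the stopped processes $X^{\sigma_k}$, uniformly in probability. If $r>s$ is not in $I$, then $\sigma_k<r$ and $X_{\sigma_k}\le1/k$ for all $k$. Therefore $\widetilde X=1_IX$ and $\widetilde X_-=1_IX_-$ on $(s,T]$.

As $X_-\ge1/k$ on $(s,\sigma_k]$, we can define
\[
  \Gamma:=\exp\Big(-\int_s^\cdot1_I\frac{e_r}{X_{r-}}\,dr\Big),\qquad \chi:=1_I\Gamma,\qquad N:=\Gamma\widetilde X .
\]
The integral is finite on $I$ but may diverge at its right end. In either case $\Gamma$ is absolutely continuous with $d\Gamma=-\chi(e/X_-)\,dr$, by monotone convergence. The process $\chi$ is predictable with values in $[0,1]$, and $N=\chi X$ and $N_-=\chi X_-$ on $(s,T]$. Integration by parts gives
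\[
  dN=\chi\big(H\,dR+(e-c)\,dr\big)-\chi e\,dr=\chi H\,dR-\chi c\,dr .
\]
Put $n:=\chi c$ on $[s,T)$ and $n_T:=N_T$. Since $(N_-,\chi H)=\chi\,(X_-,H)\in\sK$, we have $(\chi H,n)\in\cA^0_s(\xi)$, and (i) follows from the construction.

In (ii), the process $X':=X+\phi N$ is nonnegative and satisfies $dX'=H'\,dR+(e-c')\,dr$ with $H':=(1+\phi\chi)H$. Moreover, $(X'_-,H')=(1+\phi\chi)(X_-,H)\in\sK$ and $c'_T=X'_T+e_T$.
\end{proof}

We denote the left derivative in $x$ by $\partial_-$.

\begin{Prop}\label{pr:ell}
Let $t<T$. The family $(V_t(x))_{x>0}$ has a version which is a.s.\ a finite, nondecreasing and convex function of $u(x)$, and which satisfies
\begin{equation}\label{eq:scaling}
  V_t(ax)\ge a^pV_t(x),\qquad 0<a\le1,\quad x>0 .
\end{equation}
For $\cF_t$-measurable $\xi\ge0$, evaluating this version at $\xi$ gives $V_t(\xi)$ on $\{\xi>0\}$. The \emph{opportunity function}
\[
  \ell_t(x):=x^{1-p}\,\partial_-V_t(x),\qquad x>0,
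\]
is nondecreasing with values in $[0,L_t]$. If $e=0$, then $\ell_t\equiv L_t$.
\end{Prop}

\begin{proof}
Let $x,y>0$ be $\cF_t$-measurable and $c\in\cA_t(x)$. By Lemma~\ref{le:split} with $s=t$ and $\phi\equiv y/x-1$,
\[
  c^y:=(c-n)+(y/x)\,n\ \in\ \cA_t(y),\qquad c^y\ge\min\{1,y/x\}\,c .
\]
This gives monotonicity and~\eqref{eq:scaling}, a.s.\ for fixed arguments. If $p>0$, then~\eqref{eq:dpp}, applied to the strategy which does not trade and consumes $e$ before $T$, shows that $E[V_t(1)]\le V_0(1)$. Together with~\eqref{eq:lower}, it follows that $V_t(x)$ is finite for either sign of $p$.

Now let $x$ be a constant. At a point where $c>0$, the derivative of $u(c^y)$ with respect to $u(y)$ is
\[
  \frac nx\Big(\frac{c-n}{y}+\frac nx\Big)^{p-1},
\]
which is nondecreasing in $y$. Where $c=0$, all the $c^y$ vanish. Thus $u(x)=\lambda u(y_1)+(1-\lambda)u(y_2)$ with $\lambda\in(0,1)$ implies
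\[
  J_t(c)\le\lambda J_t(c^{y_1})+(1-\lambda)J_t(c^{y_2})\le\lambda V_t(y_1)+(1-\lambda)V_t(y_2).
\]
Taking the essential supremum over $c$, we see that $V_t$ is a.s.\ convex in $u(x)$ on the positive rationals. We extend it continuously to $(0,\infty)$. The claim on $V_t(\xi)$ holds for rational-valued $\xi$ by Fact~\ref{fa:dpp}, and in general by approximating $\xi$ from above and below and using monotonicity.

As $\ell_t$ is the left derivative of $V_t$ with respect to $u$, it is nonnegative and nondecreasing, and
\begin{equation}\label{eq:tangent}
  V_t(y)\ge V_t(x)+\ell_t(x)\big(u(y)-u(x)\big),\qquad x,y>0 .
\end{equation}
If $p<0$, we let $y\to\infty$ and use $V_t\le0$ and~\eqref{eq:lower} to get $0\ge(L_t-\ell_t(x))u(x)$, that is, $\ell_t(x)\le L_t$. If $p>0$, then by the first step every $c\in\cA_t(y)$ is dominated by $c^1+n$ with $c^1\in\cA_t(1)$ and $n\in\cA^0_t(y)$. Since $u$ is subadditive, $V_t(y)\le V_t(1)+L_tu(y)$. Dividing~\eqref{eq:tangent} by $u(y)$ and letting $y\to\infty$, we again obtain $\ell_t(x)\le L_t$. The last claim is clear.
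\end{proof}

Convexity in $u(x)$ says that the relative risk aversion of $V_t$ is at most $1-p$. For unconstrained problems without income, the inheritance of such bounds by the value function appears in Kramkov and S\^irbu~\cite{KS06}. The argument above requires neither smoothness nor concavity of $V_t$.

\section{The Feedback Formula}\label{se:feedback}

For $t<T$ we define the \emph{consumption function}
\begin{equation}\label{eq:defC}
  C_t(x):=\Big(\frac{D_t}{\ell_t(x)}\Big)^\beta x\ \in(0,\infty],\qquad x>0 .
\end{equation}
By Proposition~\ref{pr:ell}, the ratio $C_t(x)/x$ is nonincreasing and at least $\kappa_t$.

\begin{Thm}\label{th:feedback}
Let $x_0>0$ and let $(\hH,\hc)\in\cA_0(x_0)$ be optimal, with wealth $\hX$. For Lebesgue-a.e.\ $t\in[0,T)$,
\[
  \hc_t=C_t(\hX_t)=\Big(\frac{D_t}{\ell_t(\hX_t)}\Big)^\beta\hX_t\ \ge\ \Big(\frac{D_t}{L_t}\Big)^\beta\hX_t\qquad\text{a.s.\ on }\{\hX_t>0\}.
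\]
\end{Thm}

The proof uses two ideas from discrete-time envelope theorems. A variation after time $t$ supports the value function from below, as in Benveniste and Scheinkman~\cite{BS79}. A variation before time $t$ takes the place of concavity, as in Clausen and Strub~\cite{CS20}.

\begin{proof}
We omit the hats and put $M:=Dc^{p-1}\in(0,\infty]$, with the convention $\infty\cdot0=0$. Note that $Dc^p$ is $P\otimes\mu^\circ$-integrable. We have to show that $M_t=\partial_-V_t(X_t)$ a.s.\ on $\{X_t>0\}$, for a.e.\ $t$.

\emph{Step 1: $\partial_-V_t(X_t)\le M_t$.} Fix a rational $s\in[0,T)$ and take $n$ and $N$ from Lemma~\ref{le:split}, applied to the restriction of our strategy to $[s,T]$. As $0\le Mn\le Dc^p$, we can choose a c\`adl\`ag version of
\[
  Z_t:=E_t\Big[\int_t^TMn\,d\mu^\circ\Big],\qquad s\le t\le T .
\]
Let $t\in[s,T)$ and $a\in(0,1/2)$. Lemma~\ref{le:split}(ii) gives $c-an\in\cA_t(X_t-aN_t)$. Since $V_t(X_t)=J_t(c)$ by Fact~\ref{fa:dpp},
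\[
  V_t(X_t)-V_t(X_t-aN_t)\le J_t(c)-J_t(c-an).
\]
We divide by $a$ and let $a\downarrow0$. Dominated convergence yields
\begin{equation}\label{eq:step1}
  N_t\,\partial_-V_t(X_t)\le Z_t\qquad\text{a.s.\ on }\{N_t>0\}.
\end{equation}

Next, let $A:=\{c>0,\ N>0,\ Z>MN\}\subseteq\Omega\times[s,T]$ and put
\[
  \rho:=\min\{1,c/N\}\,1_A,\qquad \phi:=\int_s^\cdot\rho_r\,dr .
\]
By Lemma~\ref{le:split}(ii), we may replace $c$ on $[s,T]$ by $c+a(\phi n-\rho N1_{[s,T)})$. The term in parentheses is bounded in modulus by $(T+1)c$, so the expected utility can be differentiated under the integral at $a=0$. Optimality and Fubini's theorem give
\[
  0\ \ge\ E\Big[\int_s^TM\phi n\,d\mu^\circ-\int_s^TM\rho N\,dr\Big]=E\Big[\int_s^T\rho\,(Z-MN)\,dr\Big].
\]
Hence $A$ is $P\otimes dt$-null. As $M=\infty$ on $\{c=0\}$, we conclude from~\eqref{eq:step1} that $\partial_-V_t(X_t)\le M_t$ a.s.\ on $\{N_t>0\}$, for a.e.\ $t>s$. When $s$ runs through the rationals in $[0,t)$, these sets cover $\{X_t>0,\,X_{t-}>0\}$ by Lemma~\ref{le:split}(i). This completes the step, since $X_t=X_{t-}$ a.s.\ for a.e.\ $t$.

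\emph{Step 2: The converse inequality in expectation.} Let $0\le s<t<T$, $a\in(0,1/2)$ and $\psi_r:=\min\{1,(r-s)^+/(t-s)\}$. The strategy
\[
  H':=(1-a\psi)H,\qquad c':=(1-a\psi)c+a\psi e+\frac{a}{t-s}X1_{(s,t]}
\]
has wealth $(1-a\psi)X$ and belongs to $\cA_0(x_0)$. Its expected utility is finite because $c'\ge(1-a)c$. By Fact~\ref{fa:dpp} and the monotonicity of $U$,
\[
  E\Big[\int_s^t\Big\{U_r\Big((1-a)c_r+\frac{aX_r}{t-s}\Big)-U_r(c_r)\Big\}\,dr\Big]\le E\big[V_t(X_t)-V_t((1-a)X_t)\big].
\]
We divide by $a$ and let $a\downarrow0$. On the left, the difference quotients increase by concavity and are bounded below by an integrable multiple of $Dc^p$. On the right, the integrand vanishes on $\{X_t=0\}$, and elsewhere it lies between $0$ and $(1-(1-a)^p)V_t(X_t)$ by~\eqref{eq:scaling}. Monotone and dominated convergence give
\[
  \frac1{t-s}\int_s^tE[M_rX_r]\,dr-E\Big[\int_s^tD_rc_r^p\,dr\Big]\le E\big[X_t\,\partial_-V_t(X_t)1_{\{X_t>0\}}\big]<\infty .
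\]
In particular, $r\mapsto E[M_rX_r]$ is locally integrable on $[0,T)$. At each of its Lebesgue points $t>0$, we let $s\uparrow t$ and obtain
\[
  E[M_tX_t]\le E\big[X_t\,\partial_-V_t(X_t)1_{\{X_t>0\}}\big]<\infty .
\]
Together with Step~1, this proves the claimed equality.
\end{proof}

\begin{Remark}\label{rk:positive}
In~\cite{Nutz10,Nutz12}, admissibility requires $X,X_->0$. Proposition~\ref{pr:ell}, Theorem~\ref{th:feedback} and their proofs remain valid under that convention, since all our constructions preserve this property. For $e=0$ we thus recover~\eqref{eq:Nutz} in the generality of~\cite{Nutz12}. If $\sK$ is convex, the two conventions give the same $L_t$ and the same $V_t$ on $(0,\infty)$. Indeed, one may add an arbitrarily small amount of cash to any strategy, and the value functions are continuous.
\end{Remark}

\section{Convex Constraints}\label{se:convex}

In this section \textbf{we assume that $\sK$ is convex}, so that strategies can be added. Fix $t<T$ and suppose that $L_t>0$ a.s. This holds for $p>0$ by~\eqref{eq:lower}, and for $p<0$ whenever the problem without income has an optimal strategy with positive wealth. We define
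\[
  \|c\|_t:=\Big(\frac1{L_t}E_t\Big[\int_t^TDc^p\,d\mu^\circ\Big]\Big)^{1/p},\qquad w_t(x):=\Big(\frac{pV_t(x)}{L_t}\Big)^{1/p}=\esssup_{c\in\cA_t(x)}\|c\|_t .
\]
Thus $w_t(x)\in[x,\infty]$ is the capital which makes an agent without income as well off as our agent with capital $x$.

The functional $\|\cdot\|_t$ is positively homogeneous and, by the reverse Minkowski inequality, superadditive. Convex combinations of admissible strategies are admissible, and $\cA_t(x)+\cA^0_t(y)\subseteq\cA_t(x+y)$. Consequently,
\begin{equation}\label{eq:w}
  w_t\text{ is concave}\qquad\text{and}\qquad w_t(x+y)\ge w_t(x)+y .
\end{equation}
The \emph{marginal value of the income} is the increasing limit
\[
  h_t:=\lim_{x\to\infty}\big(w_t(x)-x\big)\in[0,\infty].
\]
It is computed in Proposition~\ref{pr:h} below.

\subsection{Bounds for the Consumption Function}

Recall the function $B$ from~\eqref{eq:introSlope}.

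\begin{Thm}\label{th:convex}
Let $\sK$ be convex, $t<T$, and assume that $L_t>0$ and $h_t<\infty$ a.s. Then, almost surely, $C_t$ is finite and locally Lipschitz on $(0,\infty)$, and $\eta_t(x):=C_t(x)/\kappa_t-x$ satisfies
\begin{equation}\label{eq:level}
  0\le\eta_t(x)\le h_t,\qquad\lim_{x\to\infty}\eta_t(x)=h_t .
\end{equation}
At every point where $C_t$ is differentiable,
\begin{equation}\label{eq:slope}
  \frac1{x+B(\eta_t(x),h_t)}\le\frac{C_t'(x)}{C_t(x)}\le\frac1x .
\end{equation}
\end{Thm}

\begin{proof}
We fix $\omega$ outside a null set and omit the index $t$. The function $V=Lu(w)$ is concave by~\eqref{eq:w}, so its right derivative is at most its left derivative. Proposition~\ref{pr:ell} gives the opposite inequality. Hence $V$ and $w$ are continuously differentiable, $w'\ge1$, and $V'=Lw^{p-1}w'$. Substituting in~\eqref{eq:defC},
\begin{equation}\label{eq:Cw}
  C=\kappa\,w\,(w')^{-\beta},\qquad\text{that is,}\qquad x+\eta=w\,(w')^{-\beta}.
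\end{equation}
Thus $C/w$ is nondecreasing, while $C/x$ is nonincreasing. For $x<y$ this means that $w(y)/w(x)\le C(y)/C(x)\le y/x$. So $C$ is locally Lipschitz and
\begin{equation}\label{eq:b}
  \frac1{x+b(x)}\le\frac{C'(x)}{C(x)}\le\frac1x,\qquad b(x):=\frac{w(x)}{w'(x)}-x .
\end{equation}

We already know that $\eta\ge0$. The function $\Delta(x):=x+h-w(x)$ is convex and decreases to zero, so that $0\le w'(x)-1\le2\Delta(x/2)/x$. By~\eqref{eq:Cw}, $h-\eta=\Delta+w\,(1-(w')^{-\beta})$. Since $1-(w')^{-\beta}\le\beta(w'-1)$, we obtain
\begin{equation}\label{eq:gap}
  0\le h-\eta(x)\le\Delta(x)+2\beta\,\frac{x+h}{x}\,\Delta(x/2),
\end{equation}
which proves~\eqref{eq:level}.

It remains to show that $b\le B(\eta,h)$. If $p<0$, then $\beta<1$ and hence $x+b=w/w'\le w\,(w')^{-\beta}=x+\eta$.

Let $p\in(0,1)$, fix $x$, and write $\eta=\eta(x)$ and $b=b(x)$. By~\eqref{eq:Cw} we have $V'(x)=L(x+\eta)^{p-1}$. Moreover, $pV(x)=(x+b)V'(x)$. Multiplying~\eqref{eq:tangent} by $p/V'(x)$ and using $w(y)\le y+h$, we find
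\[
  b+x^{1-p}y^p\le(x+\eta)^{1-p}(y+h)^p\qquad\text{for all }y>0 .
\]
If $\eta=0$, letting $y\to\infty$ gives $b\le0$. If $\eta>0$, we choose $y=xh/\eta$. The inequality then reads $b+x(h/\eta)^p\le(x+\eta)(h/\eta)^p$, which is $b\le\eta^{1-p}h^p$.
\end{proof}

In a Markovian model, a formula of the form~\eqref{eq:Cw} was derived from the Hamilton--Jacobi--Bellman equation in~\cite{WWY16}.

\subsection{The Marginal Value of the Income}

We now show that $h$, like $\kappa$, can be read off from the solution of the problem without income. It is a marginal utility price in the sense of Davis~\cite{Davis97}. The assumption below holds in the setting of~\cite[Theorem~5.1]{Nutz10}, that is, if there are no constraints, the prices admit an equivalent $\sigma$-martingale measure, and $D$ is bounded away from zero and infinity~\cite[Proposition~2.3]{Nutz10}. The process $Y$ is then the dual optimizer~\cite[Proposition~4.2]{Nutz10}.

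\begin{Prop}\label{pr:h}
Let $\sK$ be convex and suppose that the problem without income has an optimal strategy $c^0\in\cA_0^0(1)$ whose wealth satisfies $X^0,X^0_->0$. Then $Y:=L(X^0)^{p-1}$ has a version which is a positive c\`adl\`ag supermartingale, and
\[
  h_t=\frac1{Y_t}E_t\Big[\int_t^TY_se_s\,\mu^\circ(ds)\Big],\qquad t<T .
\]
In particular, $h_t<\infty$ if $e$ is bounded. If
\[
  v_t:=\frac{X^0_t}{Y_t}E_t\Big[\int_t^TY_s\frac{e_s^2}{c^0_s}\,\mu^\circ(ds)\Big]<\infty\quad\text{a.s.},
\]
then $h_t<\infty$ and
\[
  0\le h_t-\eta_t(x)\le\frac{v_t}x\Big(\frac{5-p}2+\frac{2h_t}x\Big),\qquad x>0 .
\]
\end{Prop}

\begin{proof}
By Fact~\ref{fa:dpp} for zero income, $Y_tX^0_t=E_t[\int_t^TD(c^0)^p\,d\mu^\circ]$, which provides a positive c\`adl\`ag version. Theorem~\ref{th:feedback} for zero income shows that $Y=D(c^0)^{p-1}$ holds $P\otimes\mu^\circ$-a.e. Fix $t<T$, let $\bar c:=c^0/X^0_t\in\cA^0_t(1)$, and define
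\[
  \nu(f):=\frac1{L_t}E_t\Big[\int_t^TD\bar c^{\,p}f\,d\mu^\circ\Big]=\frac1{Y_t}E_t\Big[\int_t^TY\bar cf\,d\mu^\circ\Big],\qquad f\ge0 .
\]
Then $\nu(1)=1$, $\|f\bar c\|_t=\nu(f^p)^{1/p}$ and $v_t=\nu((e/\bar c)^2)$. We have to show that $h_t=\nu(e/\bar c)$.

Recall that $u(1+z)\ge u(1)+z-\frac{1-p}2z^2$ for $z\ge0$, and that $z-1\ge u(z)-u(1)$ for $z>0$. We apply the first inequality to $z=f/x$, integrate, and apply the second to $z=\|(1+f/x)\bar c\|_t$. If $\nu(f^2)<\infty$, this gives
\begin{equation}\label{eq:taylor}
  \|x\bar c+f\bar c\|_t-x\ \ge\ \nu(f)-\frac{1-p}{2x}\,\nu(f^2).
\end{equation}
By truncation, the lower limit of the left-hand side as $x\to\infty$ is at least $\nu(f)$ for every $f\ge0$. Since $x\bar c+e\in\cA_t(x)$, we deduce that $h_t\ge\nu(e/\bar c)$. Similarly, if $\xi>0$ and $n\in\cA^0_t(\xi)$, then $\|x\bar c+n\|_t\le x+\xi$ and hence
\begin{equation}\label{eq:foc}
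  E_t\Big[\int_t^TYn\,d\mu^\circ\Big]\le Y_t\,\xi .
\end{equation}

Now let $(H,c)\in\cA_t(x)$ have wealth $X$, let $\eps>0$, and put
\[
  G:=\cE\Big(\int_t^\cdot\frac{H}{X_-+\eps}\,dR\Big),\qquad\Phi:=x+\eps+\int_t^\cdot\frac{e_r-c_r}{G_r}\,dr .
\]
Then $G>0$, and $X+\eps=G\Phi$ because both sides solve the same linear equation. Since $(X_-+\eps,H)\in\sK$, the self-financing portfolio $G$ satisfies the constraints. Given $t\le r<s\le T$, consider the strategy in $\cA^0_r(G_r)$ which holds $G$ until $s$ without consuming and then consumes $G_sc^0/X^0_s$. For this strategy, \eqref{eq:foc} at time $r$ reads $E_r[Y_sG_s]\le Y_rG_r$. The case $t=0$, $H=0$ shows that $Y$ is a supermartingale, and it follows that $YG$ is a supermartingale on $[t,T]$ in general. As $\Phi$ is positive and continuous,
\[
  Y(X+\eps)+\int_t^\cdot Y_r(c_r-e_r)\,dr=Y_t(x+\eps)+\int_t^\cdot\Phi\,d(YG)
\]
is a local supermartingale. Localization, Fatou's lemma and $\eps\downarrow0$ yield
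\[
  E_t\Big[Y_TX_T+\int_t^TY_rc_r\,dr\Big]\le Y_tx+E_t\Big[\int_t^TY_re_r\,dr\Big].
\]
Adding $E_t[Y_Te_T]$ and using Jensen's inequality, we get $\|c\|_t\le\nu(c/\bar c)\le x+\nu(e/\bar c)$. Thus $h_t\le\nu(e/\bar c)$.

If $v_t<\infty$, then $h_t\le\sqrt{v_t}$, and~\eqref{eq:taylor} with $f=e/\bar c$ shows that $x+h_t-w_t(x)\le(1-p)v_t/(2x)$. The last claim now follows from~\eqref{eq:gap}.
\end{proof}

\section{Optimality of the Bounds}\label{se:sharp}

The next result shows that every combination of level and slope permitted by Theorem~\ref{th:convex} occurs, up to an arbitrarily small error.

\begin{Thm}\label{th:sharp}
Fix $p$ and $T$, numbers $x,\kappa,\eps>0$, and
\[
  0<\eta<h,\qquad 0\le b<B(\eta,h).
\]
There is an unconstrained model with at most four states, positive prices, an equivalent martingale measure, bounded income, and $D$ bounded away from zero and infinity, in which $\kappa_0=\kappa$, $h_0=h$, the function $C_0$ is differentiable at $x$, and
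\[
  |\eta_0(x)-\eta|<\eps,\qquad\Big|\frac{C_0'(x)}{C_0(x)}-\frac1{x+b}\Big|<\eps .
\]
If $b<\eta$, both differences can be made equal to zero.
\end{Thm}

\begin{proof}
\emph{Step 1: Reduction to a static problem.} Let $\Omega=\{1,\dots,k\}$ with the uniform distribution, let $\cF_t$ be trivial for $t<T$, and let $\cF_T$ be the power set. The processes $R$ and $e$ vanish before $T$. Suppose that we are given weights $\alpha_0,\dots,\alpha_k>0$, scales $q_1,\dots,q_k>0$, and numbers $m_0=0$, $m_1,\dots,m_k\ge0$. We put
\[
  e_T(i):=m_i/q_i,\qquad D_T(i):=k\,\alpha_i^{1-p}q_i^p .
\]
On $[0,T)$, we let $D$ agree with a positive continuous function on $[0,T]$ such that $\int_0^TD_t^\beta\,dt=\alpha_0$. An amount $z_0$ consumed before $T$ is best spread proportionally to $D^\beta$, and then yields the utility $\alpha_0^{1-p}u(z_0)$. Writing $z_i:=q_iX_T(i)$ for $i\ge1$, we therefore have
\begin{equation}\label{eq:static}
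  V_0(y)=\max\sum_{i=0}^k\alpha_i^{1-p}u(z_i+m_i),
\end{equation}
where the maximum is over the vectors $z\ge0$ attainable from the capital $y$. In the markets below these form a compact convex set. The maximizer $z^0$ for $y=1$ and $m=0$ is strictly positive because $u'(0+)=\infty$, and Proposition~\ref{pr:h} gives
\begin{equation}\label{eq:hstatic}
  h_0=\frac1{L_0}\sum_{i=1}^k(z^0_i/\alpha_i)^{p-1}m_i .
\end{equation}
Furthermore, $y+\eta_0(y)=(L_0/V_0'(y))^\beta$, and $C_0'/C_0=-\beta V_0''/V_0'$ wherever $V_0''$ exists. None of these quantities depends on the number $D_0$. We choose it at the end so that $\kappa_0=(D_0/L_0)^\beta=\kappa$.

\emph{Step 2: The case $b<\eta$.} Take $k=2$, one asset with $R_T=\pm1/2$, and $q_1=q_2=1/2$. The attainable vectors are the $z\ge0$ with $z_0+z_1+z_2=y$. Let
\[
  (\alpha_0,\alpha_1,\alpha_2):=\frac{(x/2,\ x/2+b,\ \eta-b)}{x+\eta},\qquad(m_1,m_2):=(b,\ h-b).
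\]
The weights sum to one, so $z^0=\alpha$, $L_0=1$ and $h_0=h$. For $y$ near $x$, put $\theta:=(y+b)/(x+b)$ and
\[
  z_0=\theta x/2,\qquad z_1=\theta(x/2+b)-b>0,\qquad z_2=0 .
\]
At this attainable point, the marginal utility $((z_i+m_i)/\alpha_i)^{p-1}$ equals $((x+\eta)\theta)^{p-1}$ for $i=0,1$. It is smaller for $i=2$, because $h-b>(\eta-b)\theta$. Hence the point is optimal and $V_0'(y)=((x+\eta)\theta)^{p-1}$. It follows that $\eta_0(x)=\eta$ and $C_0'(x)/C_0(x)=1/(x+b)$. This proves the theorem for $p<0$.

\emph{Step 3: The market for $p\in(0,1)$ and $b\ge\eta$.} After a slight change of $b$, we may assume that $b>\eta$. Then $b=\eta^{1-p}\bar h^p$ for some $\bar h\in(\eta,h)$. Put $\lambda:=b/\bar h=(\eta/\bar h)^{1-p}\in(0,1)$. Take $k=4$ and $\delta\in(0,1)$, and consider the probabilities
\[
  Q':=\tfrac13(1,\ \lambda,\ 2-\lambda,\ 0),\qquad Q'':=\tfrac13(1-\delta,\ 1,\ 0,\ 1+\delta).
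\]
Let $R^1_T,R^2_T>-1$ form a basis of the space of random variables which have mean zero under both $Q'$ and $Q''$. Then $(Q'+Q'')/2$ is an equivalent martingale measure. A terminal wealth is attainable if and only if its mean is $y-z_0$ under both measures. With $q:=\frac13(1,1,2-\lambda,1+\delta)$, the attainable vectors are thus the $z\ge0$ with
\begin{equation}\label{eq:budget}
  z_3=y-z_0-z_1-\lambda z_2,\qquad z_4=y-z_0-(1-\delta)z_1-z_2 .
\end{equation}
We regard $(z_0,z_1,z_2)$ as the variables. For $\gamma>0$ we choose
\begin{gather*}
  (\alpha_0,\alpha_1,\alpha_2):=\frac{(x/2,\ x/2,\ \eta)}{x+\eta},\qquad\alpha_3=\alpha_4:=\gamma^\beta,\\
  (m_1,m_2,m_3,m_4):=(0,\ \bar h-\delta^2,\ 1,\ 0),
\end{gather*}
where $\delta^2<\bar h$. The last two terms in~\eqref{eq:static} then carry the factor $\gamma$, and the static problem also makes sense for $\gamma=0$.

\emph{Step 4: The solution for $y$ near $x$.} First let $\gamma=0$. Put $\theta:=(y+b-\lambda\delta^2)/(x+b)$ and
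\[
  z_0=z_1=\theta x/2,\qquad z_2=\theta\bar h-m_2 .
\]
Then $z_3=0$ and $z_4=\delta z_1-(1-\lambda)z_2$. At $y=x$ we have $z_2=\delta^2x/(x+b)$. Hence $z_0,z_1,z_2,z_4>0$ if $\delta$ is small and $y$ is close enough to $x$. The gradient of the objective at this point is $((x+\eta)\theta)^{p-1}(1,1,\lambda)$. So the point is optimal, the only active constraint is $z_3\ge0$, its multiplier is strictly positive, and
\begin{equation}\label{eq:Vprime}
  V_0'(y)=\Big((x+\eta)\,\frac{y+b-\lambda\delta^2}{x+b}\Big)^{p-1}.
\end{equation}
The Hessian of the objective is negative definite, and the perturbation $\gamma\{u(z_3+1)+u(z_4)\}$ is smooth near this point. We apply the implicit function theorem to the Kuhn--Tucker conditions, which are sufficient by concavity. It shows that for small $\gamma>0$ and $y$ near $x$, the maximizer still has $z_3=0$ and $V_0$ is smooth. Moreover, as $\gamma\to0$, the derivatives $V_0'(x)$ and $V_0''(x)$ converge to the values given by~\eqref{eq:Vprime}.

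\emph{Step 5: The values of $L_0$ and $h_0$.} Consider the problem with $y=1$ and $m=0$. Its feasible set and objective depend continuously on $(\delta,\gamma)$. For $\delta=\gamma=0$, the conditions $z_3,z_4\ge0$ reduce to $z_0+z_1+z_2\le1$, and the unique maximizer is $(\alpha_0,\alpha_1,\alpha_2)$. Therefore, as $(\delta,\gamma)\to0$,
\[
  L_0\to1,\qquad z_2^0\to\alpha_2,\qquad z_3^0\to(1-\lambda)\alpha_2>0,
\]
and~\eqref{eq:hstatic} yields $h_0\to\bar h$. Choosing first $\delta$ and then $\gamma$ small enough, we obtain from Step~4 a model which satisfies both required inequalities and has $h_0<h$.

Finally, we increase $m_3$ until $h_0=h$. This is possible by~\eqref{eq:hstatic} and does not affect $L_0$. The resulting increase of $u(z_3+m_3)$ is largest at $z_3=0$, by concavity. So for $y$ near $x$ the maximizer is unchanged and $V_0$ is merely shifted by a constant. Hence $C_0$ is unchanged near $x$.
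\end{proof}

\section{Applications}\label{se:appl}

\subsection{Variation of the Income}

Under arbitrary constraints, a proportional increase of the income never lowers the consumption at a given level of wealth.

\begin{Cor}
For $a>0$, let $C^a_t$ be the consumption function for the income $ae$. If $a\le a'$, then a.s.\ $\kappa_tx\le C^a_t(x)\le C_t^{a'}(x)$ for all $x>0$.
\end{Cor}

\begin{proof}
The admissible set for the capital $x$ and the income $ae$ is $a\cA_t(x/a)$. The corresponding value is $a^pV_t(x/a)$, so the opportunity function is $\ell_t(x/a)$. Now apply Proposition~\ref{pr:ell}.
\end{proof}

\subsection{The Marginal Propensity to Consume}

Without income, the marginal propensity to consume equals $\kappa_t$. Whether income can push it below this value depends on the sign of $p$.

\begin{Cor}\label{co:mpc}
Let the assumptions of Theorem~\ref{th:convex} hold.
\begin{enumerate}
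\item[(i)] If $p<0$, then $C_t'\ge\kappa_t$ a.e., and $\eta_t$ increases to $h_t$.
\item[(ii)] If $p\in(0,1)$, the best lower bound for $C'_t(x)$ in terms of $\kappa_t$, $h_t$ and $x$ is
\[
  \kappa_t\min_{0\le\eta\le h_t}\frac{x+\eta}{x+\eta^{1-p}h_t^p}.
\]
In unconstrained arbitrage-free models with four states, $C_0'(x)/\kappa_0$ can be arbitrarily small, and $C_0$ need not be concave.
\end{enumerate}
\end{Cor}

\begin{proof}
The bounds follow from~\eqref{eq:slope}, as $C_t=\kappa_t(x+\eta_t)$, and the optimality follows from Theorem~\ref{th:sharp}. The choice $\eta=x$ shows that the minimum in (ii) tends to zero as $h_t/x\to\infty$. Finally, a concave function which dominates $\kappa_0x$ on $(0,\infty)$ has slope at least $\kappa_0$.
\end{proof}

For $p=1/2$, the bound in (ii) equals $2\kappa_t/\big(1+\sqrt{1+h_t/x}\,\big)$.

We end by extending the model-independent thresholds of~\cite[Proposition~5.4]{Nutz10} for the standard power utility to agents with income.

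\begin{Cor}
Let $D\equiv1$. If $p<0$, then $C_t(x)\ge x/(1+T-t)$ for arbitrary constraints. Under the assumptions of Theorem~\ref{th:convex},
\[
  C_t'(x)\ge\frac1{1+T-t}\ \text{ a.e.\ if }p<0,\qquad C_t(x)\le\frac{x+h_t}{1+T-t}\ \text{ if }p\in(0,1).
\]
\end{Cor}

\begin{proof}
By~\eqref{eq:lower}, $\kappa_t\ge(1+T-t)^{-1}$ if $p<0$, and the reverse inequality holds if $p>0$. Combine this with Proposition~\ref{pr:ell}, Corollary~\ref{co:mpc}(i) and~\eqref{eq:level}.
\end{proof}

\appendix

\section{Dynamic Programming}

The following facts are standard; compare~\cite[Appendix~A]{Nutz10}.

\begin{Fact}\label{fa:dpp}
Let $t<T$. Then $V_t(\xi)=V_t(\xi')$ a.s.\ on $\{\xi=\xi'\}$. If $(H,c)\in\cA_0(x_0)$ has wealth $X$ and finite expected utility, then
\begin{equation}\label{eq:dpp}
  E\Big[\int_0^tU_r(c_r)\,dr+V_t(X_t)\Big]\le V_0(x_0).
\end{equation}
If this strategy is optimal, then equality holds and $V_t(X_t)=J_t(c)$.
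\end{Fact}

\begin{proof}
The constraints are pointwise in $(\omega,t)$. So for $A\in\cF_t$, following a strategy from $\cA_t(\xi)$ on $A$ and one from $\cA_t(\xi')$ on $A^c$ defines a strategy in $\cA_t(\xi1_A+\xi'1_{A^c})$. This gives the first claim and shows that $\{J_t(c'):c'\in\cA_t(X_t)\}$ is directed upward. Hence there are $c^k\in\cA_t(X_t)$ with $J_t(c)\le J_t(c^k)\uparrow V_t(X_t)$. Using $c$ until $t$ and $c^k$ afterwards is admissible, and~\eqref{eq:dpp} follows by monotone convergence. If $c$ is optimal, the right-hand side of~\eqref{eq:dpp} equals $E[\int_0^tU_r(c_r)\,dr+J_t(c)]$. As $J_t(c)\le V_t(X_t)$, the last claim follows.
\end{proof}

\end{document}
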